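# Beyond the Breakdown Point: The Exact Worst-Case Value of Verification for Gaussian Halfspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Feng et al. (2025) showed that, on sharply clustered data, a classifier trained on verified synthetic labels becomes perfectly accurate whenever the generator's error rate $p$ is below a breakdown point $p_\star=\phi/(\phi+\psi)$. Here $\phi$ and $\psi$ are the rates at which the verifier accepts correct and wrong labels. We determine how much of this guarantee any training method can retain in a model without clusters. Inputs are standard Gaussian, the truth is a halfspace through the origin, errors may depend on the input, and the student sees only accepted examples.

With unlimited data, the best worst-case accuracy is exactly $\frac12+\frac12(\phi+\psi)|p_\star-p|$. For $0<p<p_\star$, the cost of reaching this ceiling depends on whether the verifier ever accepts a wrong label. If $\psi>0$, linear classifiers stay a constant below it in dimension $d\ge4$. If, in addition, continuous LWE is hard, no polynomial-time student comes within $d^{-c}$ of it for any $c>0$. If $\psi=0$, we find a linear classifier within $\varepsilon$ of the ceiling in time $\mathrm{poly}(d,1/\varepsilon)$.

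## 1 Introduction

Models are increasingly trained on labels written by other models, and a student trained this way can be worse than its generator. This is a form of *model collapse* (Shumailov et al., 2024). A common remedy is to let a verifier discard doubtful examples.

Feng et al. (2025) summarize this pipeline by the three measurable rates $(p,\phi,\psi)$. They prove that the limiting accuracy of logistic regression is 100% for $p<p_\star$ and 0% for $p>p_\star$. Their proof assumes that inner products between inputs concentrate on one value within a class and on a smaller value across classes. Each class then behaves like a single point, and it does not matter where the errors fall.

What do the same three rates guarantee when the location of the errors does matter, and what kind of student can meet that guarantee? We answer both questions for homogeneous halfspaces under Gaussian inputs, with one round of training on accepted examples.

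- **The ceiling.** The best worst-case accuracy is linear in $|p_\star-p|$. In particular, a perfect verifier guarantees only that the error is halved (Theorem 1).
- **Two lower bounds.** For every $\psi>0$ and $0<p<p_\star$, linear students cannot approach the ceiling when $d\ge4$, although the truth is linear. Under a standard cryptographic assumption, polynomial-time students cannot reach it to inverse-polynomial precision (Theorem 2).
- **A matching algorithm.** Both obstructions disappear at $\psi=0$, however many correct labels the verifier discards (Theorem 3). In contrast, logistic regression with a vanishing penalty can gain almost nothing from a perfect verifier (Proposition 4).

Theorem 1 adapts known arguments. The main contribution is the dichotomy in Theorems 2 and 3.

## 2 Related Work

**Verified Synthetic Data.** El Firdoussi et al. (2025) study verification when the dimension and sample size are proportional. Dohmatob et al. (2025) use the same Gaussian halfspace model as we do, and compute the error of ridge regression for linear generators and pruners. Yi et al. (2025) and Sheen and Zhou (2026) analyze repeated verification in linear regression. We optimize over all students, against all generators and verifiers with given rates.

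**Optimal Error under Adversarial Noise.** Blanc (2026) shows that randomized hypotheses attain the optimal clean error $\eta$ under label noise of rate $\eta$, and connects this to multiaccuracy (Kim et al., 2019). This covers the no-pruning case of Theorem 1 for $p\le1/2$. Our proof uses the same idea, together with a two-point argument in the style of Bshouty et al. (2002). Blanc also shows that, for some concept classes, mixtures of concepts cannot be optimal.

For Gaussian halfspaces with contamination rate $\eta$, Klivans et al. (2026) reach error $\eta+\varepsilon$ with a randomized hypothesis in time $d^{\tilde O(1/\varepsilon^2)}$. Theorem 2(ii) conditionally rules out a fully polynomial version, already for label noise of any fixed rate $\eta\in(0,1/2)$. When an $\eta$ fraction of the distribution is only deleted, Theorem 3 gives the optimal error $\eta/2+\varepsilon$ with a single halfspace in fully polynomial time.

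**Techniques.** Tiegel (2023), Diakonikolas et al. (2023) and Huang and Juba (2026) prove lattice-based hardness of agnostic halfspace learning. We borrow periodic labels from this line of work. Those results measure error against the observed labels, which a reduction can estimate. Our error is measured against the hidden truth, so we need a different test.

Stationary points of nonconvex losses were used to learn noisy halfspaces by Diakonikolas et al. (2020). The geometric fact behind Theorem 3 is that lunes have the largest volume among spherical convex bodies of given inradius (Bezdek and Schneider, 2010). Our argument does not invoke that result, and can be read as an algorithmic version of it.

## 3 Warmup

Suppose that the truth $f$ and the generator $g$ are halfspaces that disagree with probability $p$, and that the verifier is perfect. The accepted data consist of the inputs where $f=g$, together with their common label.

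These data are unchanged if $f$ and $g$ exchange roles. On each discarded input, any prediction is wrong in one of the two scenarios. Every student therefore has error at least $p/2$ in one of them, however much data it receives.

Here the halfspace midway between $f$ and $g$ has error exactly $p/2$. For an arbitrary generator there is no evident midpoint. We show that an equally good halfspace can still be found efficiently, and that the analogous statement fails once wrong labels pass the verifier.

## 4 Theoretical Results

### 4.1 Setting

**Data Distribution.** Write $f_w(x)=\operatorname{sign}\langle w,x\rangle$. Inputs are $x\sim N(0,I_d)$, and true labels are $y=f_{w_*}(x)$ for an unknown $w_*\neq0$. Recall that $\mathbb P(f_v\ne f_w)=\angle(v,w)/\pi$.

**Generation and Pruning.** An *instance* consists of $w_*$ and a conditional law, given $x$, for a synthetic label $y'\in\{\pm1\}$ and an acceptance bit $q\in\{0,1\}$. Its rates are
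$$p=\mathbb P(y'\ne y),\qquad \phi=\mathbb P(q=1\mid y'=y),\qquad \psi=\mathbb P(q=1\mid y'\ne y).$$
Throughout, $0<p<1$ and $\phi+\psi>0$. Put
$$A=(1-p)\phi,\qquad B=p\psi,\qquad J=1-A-B,\qquad \rho=A-B=(\phi+\psi)(p_\star-p).$$
Thus $A$, $B$ and $J$ are the masses of the accepted correct, accepted wrong and rejected examples.

**Downstream Model.** A *student* is given $N$, the rates, and the accepted pairs $(x_i,y_i')$ among $N$ independent examples. It returns a possibly randomized classifier, described by its mean prediction $H:\mathbb R^d\to[-1,1]$. Its accuracy is $(1+\mathbb E[H(x)y])/2$, where the expectation includes training. A student is *linear* if it returns some $f_v$ or a mixture of such classifiers. Running times cover training and prediction. They count real arithmetic operations and Gaussian draws, and ignore rounding.

Feng et al. take the rates to be equal for the two classes. Our lower bounds survive this restriction, since a student can enforce it by multiplying each pair $(x,y')$ by a random sign.

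### 4.2 Performance of the Best Student

Define the ceiling
$$\mathrm{acc}_\star=\frac{1+|\rho|}{2}=\frac12+\frac{\phi+\psi}{2}\,|p_\star-p|.$$

**Theorem 1.** *Fix the rates and let $d\ge2$.*

*(i) For every $N$, every student has accuracy at most $\mathrm{acc}_\star$ on some instance with these rates.*

*(ii) Some student has accuracy at least $\mathrm{acc}_\star-O(\sqrt{d/N})$ on every such instance.*

The computational bound uses the following assumption.

**Assumption (Continuous LWE).** Let $u$ be a hidden uniform unit vector in $\mathbb R^n$, and let $\omega=6\sqrt n$. Consider independent samples $(v,\vartheta)$ with $v\sim N(0,I_n)$. No randomized polynomial-time algorithm distinguishes the following cases with inverse-polynomial advantage.

- *Planted:* $\vartheta=\omega\langle u,v\rangle+e \bmod 2\pi$, with independent $e\sim N(0,1)$.
- *Null:* $\vartheta$ is uniform on $[0,2\pi)$ and independent of $v$.

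Bruna et al. (2021) show that such a distinguisher would yield polynomial-time quantum algorithms approximating worst-case lattice problems within polynomial factors. In their normalization, our parameters are $\beta=1/\sqrt{2\pi}$ and $\gamma=\omega/\sqrt{2\pi}$. These meet their requirements that $\beta\in(0,1)$, $\gamma\ge2\sqrt n$ and $\gamma/\beta\le\mathrm{poly}(n)$.

**Theorem 2.** *Fix rates with $\psi>0$ and $0<p<p_\star$.*

*(i) There is $\delta>0$, depending only on the rates, such that for all $d\ge4$ and all $N$, every linear student has accuracy at most $\mathrm{acc}_\star-\delta$ on some instance with these rates.*

*(ii) Under the continuous LWE assumption, for every $c>0$, no $\mathrm{poly}(d)$-time student has accuracy at least $\mathrm{acc}_\star-d^{-c}$ on all such instances for all large $d$.*

**Theorem 3.** *Let $\psi=0$ and $\varepsilon\in(0,1)$. There is a student that uses $N=d\cdot\mathrm{poly}(1/\varepsilon)$ generated examples, runs in time $\mathrm{poly}(d,1/\varepsilon)$, returns a single halfspace, and has accuracy at least $\mathrm{acc}_\star-\varepsilon$ on every instance with the given rates. The polynomials do not depend on $p$ or $\phi$.*

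The student of Feng et al. need not come close to this. Let $w_\lambda$ minimize the population objective
$$\mathbb E\big[q\log(1+e^{-y'\langle w,x\rangle})\big]+\tfrac\lambda2\|w\|^2.$$

**Proposition 4.** *Let $d\ge2$, $0<p<1/2$ and $p'\in(p/2,p)$. There is an instance with rates $(p,1,0)$ on which the error of $f_{w_\lambda}$ tends to $p'$ as $\lambda\to0$.*

### 4.3 Some Consequences

**No Pruning.** For $\phi=\psi=1$ and $p<1/2$, the ceiling is the generator's accuracy $1-p$. By Theorem 2(i), every linear student in dimension $d\ge4$ is strictly worse than its generator on some instance. For $p<1/3$, Appendix B gives the explicit error bound $2\sin(\pi p)/(\sqrt3\pi)$, which is about $1.15p$ for small $p$.

**Oracle Pruning.** For $(\phi,\psi)=(1,0)$, the optimal worst-case error is $p/2$, and it can be approached efficiently. For $p<1/2$, Proposition 4 shows that logistic regression with a vanishing penalty can have nearly twice this error.

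**Choosing a Verifier.** For $p<p_\star$, the ceiling exceeds $1-p$ exactly when $p(1-\psi)>(1-p)(1-\phi)$, that is, when most *rejected* labels are wrong. The proxy $p_\star$ does not determine this. At $p=0.1$, the verifier $(\phi,\psi)=(1/2,0)$ has the best possible proxy, $p_\star=1$. Its ceiling is 72.5%, against 90% without pruning.

## 5 Discussion and Limitations

Both kinds of verifier error lower the ceiling when $p<p_\star$. Only false acceptances also put it beyond the reach of linear students and, conditionally, of fully polynomial ones.

Our model violates the clustering condition of Feng et al., so the results limit extensions of their theorem without contradicting it. The bounds are worst-case, and benign generators can allow higher accuracy. They also require that the student has neither the rejected labels nor access to the generator. With binary labels and a perfect verifier, a rejected label would reveal the correct one. Finally, the gap in Theorem 2(i) is not explicit in general, and we have not optimized the large exponent of $1/\varepsilon$ in Theorem 3.

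## A Proof of Theorem 1

From here on, $\gamma$ is the standard normal density, and $\mathbb P(Z)$ is the Gaussian mass of a set $Z\subseteq\mathbb R^d$.

### A.1 Building Instances with Given Rates

**Lemma 5.** *Suppose that $\mathbb P(Z)=J$, that $h:\mathbb R^d\to[-1,1]$ vanishes on $Z$, and that $\mathbb E[hf_w]=\rho$. Then some instance with truth $w$ and rates $(p,\phi,\psi)$ rejects exactly on $Z$ and has $\mathbb E[y'\mid x]=h(x)$ off $Z$. The law of its accepted data depends only on $(Z,h)$.*

*Proof.* Off $Z$, draw $y'$ with mean $h(x)$ and accept it. The accepted correct mass is $(1-J+\rho)/2=A$, so the accepted wrong mass is $B$. On $Z$, reject, and make the label wrong with probability $p(1-\psi)/J$. This is a probability because $J=p(1-\psi)+(1-p)(1-\phi)$, and the step is unnecessary if $J=0$. The total wrong mass is $B+p(1-\psi)=p$. ∎

### A.2 Proof of the Theorem

(i) Let $\beta=\pi(1-|\rho|)/2$, $w_\pm=\cos\beta\,e_1\pm\sin\beta\,e_2$ and $\bar f=(f_{w_+}+f_{w_-})/2$. The set $\{\bar f=0\}$ has mass $1-|\rho|\ge J$. Choose a subset $Z$ of mass $J$, and set $h=\operatorname{sign}(\rho)\bar f$.

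Then $\mathbb E[hf_{w_\pm}]=\rho$, so Lemma 5 gives two instances whose accepted data have the same law. For any output $H$, the average correlation with the two truths is $\mathbb E[H\bar f]\le\mathbb E|\bar f|=|\rho|$.

(ii) Let $h(x)=\mathbb E[qy'\mid x]\in[-1,1]$, so that $\mathbb E[hf_{w_*}]=\rho$. Set
$$\hat c(w)=\frac1N\sum_iq_iy_i'f_w(x_i),\qquad E_N=\sup_w\big|\hat c(w)-\mathbb E[hf_w]\big|.$$
The standard VC bound gives $\mathbb E E_N=O(\sqrt{d/N})$.

From a countable $L^1$-dense family of functions into $[-1,1]$, choose $H$ minimizing $\sup_w|\hat c(w)-\mathbb E_x[Hf_w]|$ to within $1/N$. Comparison with $h$ gives $|\mathbb E_x[Hf_{w_*}]-\rho|\le2E_N+1/N$. Return $\operatorname{sign}(\rho)H$. ∎

## B Proof of Theorem 2

Here $B>0$ and $0<\rho<1$. Put $b_0=\tan(\pi(1-\rho)/2)$. Both constructions use the strict inequality
$$\mathbb P\big(|x_1|<b_0|x_2|\big)=1-\rho=J+2B>J.\tag{1}$$
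It leaves room to perturb the two truths of Appendix A while keeping the rejected set inside the region where they disagree.

### B.1 Linear Students

Define an orthogonal map $U$ by
$$Ue_1=e_1,\quad Ue_2=-e_2,\quad Ue_3=e_4,\quad Ue_4=-e_3,\quad Ue_j=-e_j\ \ (j\ge5).$$
It has order four, and its fixed vectors are the multiples of $e_1$. Let
$$w_j=U^j(e_1+be_2+re_3)\quad(j=0,1,2,3),\qquad \bar f=\frac14\sum_jf_{w_j}.$$

Both $\mathbb E|\bar f|$ and $\mathbb P(\bar f=0)$ are continuous in $(b,r)$. At $r=0$, the first equals $1-\frac2\pi\arctan b$, which decreases strictly through $\rho$ at $b_0$. By (1) and the intermediate value theorem, we can choose $b,r>0$ near $(b_0,0)$ such that
$$\mathbb E|\bar f|=\rho,\qquad \mathbb P(\bar f=0)>J.$$

Take $Z\subseteq\{\bar f=0\}$ of mass $J$, and let $h=\operatorname{sign}\bar f$, with $\operatorname{sign}0=0$. Since $h$ is $U$-invariant, $\mathbb E[hf_{w_j}]=\mathbb E[h\bar f]=\rho$ for every $j$. Lemma 5 gives four instances whose accepted data have the same law.

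The average correlation of $f_v$ with the four truths is $\mathbb E[f_v\bar f]\le\rho$. Suppose equality holds. Then $\langle v,x\rangle\bar f(x)>0$ almost everywhere on $\{\bar f\ne0\}$. The same holds for each $U^jv$, and hence for their average, which is a multiple of $e_1$.

However, at $x=e_2/b+2e_4/r$ the four values $\langle w_j,x\rangle$ are $1,1,1,-3$. Thus $\bar f=1/2$ on a neighborhood in which $x_1$ takes both signs, a contradiction.

By compactness, $\max_{\|v\|=1}\mathbb E[f_v\bar f]\le\rho-2\delta$ for some $\delta>0$. Rotating the coordinates beyond the fourth places $v$ in $\mathbb R^5$, so $\delta$ can be chosen independently of $d$. Averaging over the student's output proves (i). ∎

**An explicit case.** Let $\phi=\psi=1$, $p<1/3$ and $d\ge3$. Take three unit vectors with pairwise angles $2\pi p$, and let the generator be the majority vote of their halfspaces. Whenever one halfspace is outvoted, exactly two pairs disagree. By symmetry, the generator therefore has error $p$ against each of them.

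The average angle from any unit vector to the three is at least its average Euclidean distance to them. By convexity and symmetry, this is at least the circumradius $2\sin(\pi p)/\sqrt3$ of their triangle. Dividing by $\pi$ gives the bound in Section 4.3.

### B.2 Polynomial-Time Students

Suppose that a student as in (ii) exists. Take $d=n^k$ for a fixed integer $k\ge\max(2,5/c)$, so that $d^{-c}\le n^{-5}$. Write $x=(x_1,x_2,v,x_{\rm rest})$ with $v\in\mathbb R^n$, and let $\xi=\langle u,v\rangle$. Constants below depend only on the rates, and $n$ is large.

**The instance.** By (1), there are $b_1\in(0,b_0)$ and $\kappa>0$ such that
$$Z=\{|x_1|<b_1|x_2|,\ |x_2|>\kappa\}$$
has mass $J$. If $J=0$, take $Z=\emptyset$ instead. The set $W=\{|x_1|,|x_2|\le n^{-2}\}$ is disjoint from $Z$ and has mass $\Theta(n^{-4})$. Define
$$f^{b}(x)=\operatorname{sign}(x_1+bx_2+\xi/n),\qquad h(x)=\begin{cases}0&x\in Z,\\ e^{-1/2}\sin(\omega\xi)&x\in W,\\ \operatorname{sign}x_1&\text{otherwise.}\end{cases}$$
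Fix $b_2,b_3$ with $b_1<b_2<b_0<b_3$. For $b\in[b_2,b_3]$, compare
$$C(b)=\mathbb E[hf^b]\qquad\text{and}\qquad C_0(b)=\mathbb E[\operatorname{sign}(x_1)f^b]=1-\tfrac2\pi\arctan\sqrt{b^2+n^{-2}}.$$

On $Z$, we have $f^b=\operatorname{sign}x_2$ unless $|\xi|\ge(b_2-b_1)\kappa n$. Since $\operatorname{sign}(x_1x_2)$ integrates to zero over $Z$, this region contributes at most $e^{-\Omega(n^2)}$ in absolute value to $C-C_0$.

On $W$, we have $f^b=\operatorname{sign}\xi$ unless $|\xi|\le(1+b_3)/n$. This region therefore contributes
$$\mathbb P(W)\big(e^{-1/2}\,\mathbb E\sin(\omega|\xi|)+O(1/n)\big).$$
Two integrations by parts give $\mathbb E\sin(\omega|\xi|)=2\gamma(0)/\omega+O(\omega^{-2})$. Hence $C-C_0$ is positive and of order $n^{-9/2}$, uniformly on $[b_2,b_3]$.

In particular, $C(b_2)>\rho>C(b_3)$. Choose $b$ with $C(b)=\rho$, and write $f=f^b$. This choice does not depend on $u$. Lemma 5 gives an instance with exactly the required rates, and
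$$\Delta:=\rho-C_0(b)=\Omega(n^{-9/2}).$$

**Simulation.** Given a sample $(v,\vartheta)$, draw the other coordinates of $x$ as independent standard Gaussians. Reject on $Z$. On $W$, draw a label with mean $\sin\vartheta$. Elsewhere, use the label $\operatorname{sign}x_1$.

In the planted case, $\mathbb E[\sin\vartheta\mid v]=e^{-1/2}\sin(\omega\xi)$, so this produces the accepted data of the instance above. In the null case, the labels on $W$ are fair coins. The law of the data is then invariant under the group $\mathcal G$ of maps
$$(x_1,x_2,v,x_{\rm rest})\mapsto(x_1,\pm x_2,Ov,x_{\rm rest}),\qquad O\text{ orthogonal}.$$

**An accurate student must break the symmetry.** Define a *run* as follows. Draw $g$ uniformly from $\mathcal G$, train the student on fresh simulated pairs $(gx_i,y_i')$ to obtain $H_0$, and return $H(x)=H_0(gx)$. Let $\bar H$ be the mean output of a run, given $u$. Let $\Pi$ denote averaging over $\mathcal G$, which is an orthogonal projection in Gaussian $L^2$.

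In the null case, $H_0$ is independent of $g$, so $\bar H=\Pi\bar H$.

In the planted case, the transformed data come from an instance with the same rates. The assumed accuracy gives $\mathbb E[\bar Hf]\ge\rho-2n^{-5}$. For fixed $x$, the value $\Pi f(x)$ is the mean of $\operatorname{sign}(x_1+Y)$ for a symmetric random variable $Y$. Thus $\operatorname{sign}(x_1)\Pi f\ge0$, and
$$\mathbb E[(\Pi\bar H)f]=\mathbb E[\bar H\,\Pi f]\le\mathbb E|\Pi f|=\mathbb E[\operatorname{sign}(x_1)f]=C_0(b).$$
By Cauchy–Schwarz, $\|\bar H-\Pi\bar H\|_2\ge\Delta-2n^{-5}\ge\Delta/2$.

**The test.** Perform two independent runs to obtain $H_1,H_2$. Draw a fresh Gaussian $x$ and a uniform $g'\in\mathcal G$, and compute
$$T=H_1(x)\big(H_2(x)-H_2(g'x)\big)\in[-2,2].$$
For randomized classifiers, use independently sampled predictions. Then
$$\mathbb E[T\mid u]=\|\bar H\|_2^2-\mathbb E[\bar H\,\Pi\bar H]=\|\bar H-\Pi\bar H\|_2^2.$$
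Answer "planted" with probability $1/2+T/4$. This test runs in polynomial time and has advantage at least $\Delta^2/16=\Omega(n^{-9})$, contradicting the assumption. ∎

## C Proof of Theorem 3

The student optimizes a direction $m$ together with a margin $t$. It maximizes the accepted mass beyond that margin, minus the corresponding mass of a reference wedge. At a stationary point, the slice of data at margin $t$ is centered and is as heavy as the wedge's slice. We show that such a slice fits inside the true halfspace only if $m$ is close to $w_*$.

### C.1 Preliminary Computations

Here $\mathrm{acc}_\star=(1+A)/2$. It suffices to obtain accuracy $\mathrm{acc}_\star-O(\varepsilon)$ and then rescale $\varepsilon$. If $A<8\varepsilon$, a uniformly random halfspace does this. Assume from now on that $A\ge8\varepsilon$, so that $\varepsilon\le1/8$, and normalize $\|w_*\|=1$.

Define the measure $\nu(E)=\mathbb P(q=1,\ y'x\in E)$. Accepted labels are correct, so $\nu$ has three properties:

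- Its total mass is $A$.
- It is carried by $\{z:\langle w_*,z\rangle>0\}$.
- It is at most twice the standard Gaussian measure.

Set
$$\theta=\frac{\pi(1-A)}2+\pi\varepsilon,\qquad\theta_1=\theta+\pi\varepsilon,\qquad c=\cot\theta,\qquad c_1=\cot\theta_1.$$
Since $2\pi\varepsilon\le\theta_1\le\pi/2-2\pi\varepsilon$ and $|\cot'|\ge1$,
$$c-c_1\ge\pi\varepsilon,\qquad \varepsilon\le c_1\le1/\varepsilon.\tag{2}$$
With $F(a)=\int_{-a}^a\gamma$, rotational invariance in the plane gives
$$\int_0^\infty2\gamma(u)F(cu)\,du=1-\frac{2\theta}\pi=A-2\varepsilon.\tag{3}$$

Let $\tau=\varepsilon^3$. Let $S(u)$ equal $0$ for $u\le0$, equal $3(u/\tau)^2-2(u/\tau)^3$ on $[0,\tau]$, and equal $1$ for $u\ge\tau$. Its derivative $k=S'$ is a probability density on $[0,\tau]$. It is bounded by $3/(2\tau)$ and is $6/\tau^2$-Lipschitz.

For a unit vector $m$ and $t\ge\varepsilon$, the objective is
$$D(m,t)=\int S(\langle m,z\rangle-t)\,d\nu(z)-\int_0^\infty S(u-t)\,2\gamma(u)F(cu)\,du.$$
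Its gradient along the sphere is
$$\nabla_mD=\int k(\langle m,z\rangle-t)\,\big(z-\langle m,z\rangle m\big)\,d\nu(z).$$

### C.2 Approximate Stationary Points Are Accurate

**Lemma 6.** *If $t\ge\varepsilon$, $D(m,t)\ge\varepsilon$ and $\angle(m,w_*)\ge\theta_1$, then*
$$\partial_tD+\varepsilon^{-2}\|\nabla_mD\|\ge\varepsilon^3/2.$$

*Proof.* The Gaussian domination of $\nu$ and the bound $1-F(a)\le e^{-a^2/2}$ give
$$\varepsilon\le D(m,t)\le\int_t^\infty2\gamma(u)\big(1-F(cu)\big)\,du\le e^{-(1+c^2)t^2/2}.$$
Therefore $\gamma(t)\gamma(ct)\ge\varepsilon/(2\pi)$ and $t\le1/\varepsilon$. The second bound implies $\gamma(t+\tau)\ge\gamma(t)/2$, so
$$K:=\int k(u-t)\,2\gamma(u)\,du\ge\gamma(t).$$

Write $w_*=\cos\alpha\,m+\sin\alpha\,e$, where $e\perp m$ is a unit vector and $\alpha\in[\theta_1,\pi]$. The case $\alpha=\pi$ is impossible, since it would give $D\le0$. Put $u=\langle m,z\rangle$, $\xi=\langle e,z\rangle$ and $a=c_1(t+\tau)$. For $\nu$-almost every $z$ with $u\in[t,t+\tau]$,
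$$\xi>-u\cot\alpha\ge-a.$$

Let $M=\int k(u-t)\,d\nu$. Discard the region $\xi>a$, where the next integrand is nonpositive, and apply Gaussian domination on the rest:
$$aM-\langle\nabla_mD,e\rangle=\int k(u-t)(a-\xi)\,d\nu\le K\int_{-a}^a(a-\xi)\gamma(\xi)\,d\xi=aKF(a).$$
Thus $M\le KF(a)+\|\nabla_mD\|/a$. It follows that
$$\partial_tD=\int k(u-t)\,2\gamma(u)F(cu)\,du-M\ge K\big(F(ct)-F(a)\big)-\frac{\|\nabla_mD\|}a.$$

By (2), we have $a\ge\varepsilon^2$ and $ct-a=(c-c_1)t-c_1\tau\ge2\varepsilon^2$. Consequently,
$$K\big(F(ct)-F(a)\big)\ge4\varepsilon^2\gamma(t)\gamma(ct)\ge\frac{2\varepsilon^3}\pi>\frac{\varepsilon^3}2.\qquad∎$$

### C.3 The Algorithm

**Initialization.** Run the perceptron on the accepted examples among $N_0=O((d/\varepsilon)\log(1/\varepsilon))$ draws. With probability $1-O(\varepsilon)$, all draws satisfy $|\langle w_*,x_i\rangle|\ge\varepsilon/N_0$ and $\|x_i\|^2\le N_0d/\varepsilon$. The perceptron then finds a consistent unit vector $m_0$ in polynomial time. By the realizable VC bound, $\nu(\langle m_0,z\rangle\le0)\le\varepsilon/10$ with probability $1-O(\varepsilon)$.

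Gaussian domination gives $\nu(0<\langle m_0,z\rangle<\varepsilon+\tau)\le0.8(\varepsilon+\tau)$. Together with (3), this yields
$$D(m_0,\varepsilon)\ge A-\frac\varepsilon{10}-0.8(\varepsilon+\tau)-(A-2\varepsilon)\ge\varepsilon.$$

**Ascent.** Let $L=12/\tau^2$ and $\eta=\varepsilon^5/20$. The derivative of $D$ in $t$ is $L$-Lipschitz, and so is its derivative along any unit-speed great circle. Both claims follow from the bounds on $k$ and from $\int\langle e,z\rangle^2d\nu\le1$ for unit $e$.

Start at $(m_0,\varepsilon)$. In each round, use fresh data to estimate $\partial_tD$ and the tangent vector $\nabla_mD$, each to within $\eta$. Then:

1. If the estimate of $\partial_tD$ is at least $3\eta$, increase $t$ by $\eta/L$.
2. Otherwise, if the estimated gradient has norm at least $3\eta$, rotate $m$ in its direction by the angle $\eta/L$.
3. Otherwise, return $f_m$.

In each move, the true directional derivative is at least $2\eta$, so $D$ increases by at least $\eta^2/L$. The conditions $t\ge\varepsilon$ and $D\ge\varepsilon$ are therefore preserved. Since $D\le1$, the algorithm stops within $R=\lceil L/\eta^2\rceil+1=O(\varepsilon^{-16})$ rounds.

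At termination,
$$\partial_tD+\varepsilon^{-2}\|\nabla_mD\|<4\eta(1+\varepsilon^{-2})<\varepsilon^3/2.$$
Lemma 6 gives $\angle(m,w_*)<\theta_1$. The accuracy of $f_m$ thus exceeds $1-\theta_1/\pi=\mathrm{acc}_\star-2\varepsilon$.

**Sample size.** Each integral against $\nu$ is a mean over generated examples, with rejected examples contributing zero. The summands have second moment $O(d/\tau^2)$. The reference integral can be estimated in the same way from the student's own Gaussian draws.

By Chebyshev's inequality and a union bound, batches of size $O(dR/(\tau^2\eta^2\varepsilon))$ make all estimates accurate with probability at least $1-\varepsilon$. If either phase exceeds its time bound, return an arbitrary halfspace. The total failure probability is $O(\varepsilon)$, which proves the theorem. ∎

## D Proof of Proposition 4

Let $\alpha=\pi p'$, and choose orthonormal $m,e$ with $w_*=\cos\alpha\,m+\sin\alpha\,e$. Put $u=\langle m,z\rangle$ and $\xi=\langle e,z\rangle$. Let $\mu$ be the law of $yx$, which is twice the Gaussian measure on the true halfspace. Define
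$$\Lambda=\{|\xi|<u\cot\alpha\},\qquad R_\kappa=\Lambda\cup\{\langle w_*,z\rangle>0,\ u>\kappa\}.$$
Both sets lie in the true halfspace. As $\kappa$ goes from $0$ to $\infty$, the mass $\mu(R_\kappa)$ decreases continuously from $1-p'$ to $1-2p'$. Choose $\kappa>0$ with $\mu(R_\kappa)=1-p$. Let the generator be correct exactly when $yx\in R_\kappa$, and let the verifier be perfect.

First restrict the loss to $\Lambda$. By symmetry and strict convexity, the penalized minimizer is $sm$, where
$$\lambda s=\int_\Lambda\frac{u}{1+e^{su}}\,d\mu.$$
This equation forces $s\to\infty$ as $\lambda\to0$. For $s\ge1$, the region $0<u<1/s$ contributes $\Omega(s^{-3})$ to the integral, so $1/\lambda=O(s^4)$.

On $R_\kappa\setminus\Lambda$ we have $u>\kappa$. The gradient of the full objective at $sm$ therefore has norm at most $\sqrt d\,e^{-s\kappa}$. By $\lambda$-strong convexity,
$$\|w_\lambda-sm\|\le\frac{\sqrt d\,e^{-s\kappa}}{\lambda}=O\big(\sqrt d\,s^4e^{-s\kappa}\big)\to0.$$
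Hence $w_\lambda/\|w_\lambda\|\to m$, and the error tends to $\alpha/\pi=p'$. ∎
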